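# A Note on Efficiency Prices in the Quadratic Assignment Problem

Claude

*Autonomous unpublished manuscript*

**1.** Suppose that $r$ indivisible plants are to be placed at distinct locations, of which there are $n\ge r$. Plant $k$ earns a gross revenue $c_{ki}$ at location $i$. It must deliver to plant $m$ an amount $a_{km}\ge 0$ of a commodity labelled $km$. Carrying a unit from $i$ to $j$ costs $b_{ij}$, where $b_{ii}=0$ and $b_{ij}>0$ for $i\ne j$. An assignment is a one-to-one map $\pi$ from plants to locations, and its transportation cost is

$$T(\pi)=\sum_{k,m}a_{km}\,b_{\pi(k)\pi(m)} .$$

**Problem 1.** Find an assignment $\pi$ that maximizes $\sum_k c_{k\pi(k)}-T(\pi)$.

This is the quadratic assignment problem of [Beckmann and Koopmans], who ask whether prices can hold a solution in place. Let $p_k$ be a rent on plant $k$, $\ell_i$ a rent on location $i$, and $q_{km,i}$ the price of commodity $km$ at $i$. The *balance* of plant $k$ at $i$ is the value there of its sales to other plants, less its purchases from them:

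$$s_k(i)=\sum_m\big(a_{km}\,q_{km,i}-a_{mk}\,q_{mk,i}\big).$$

We call $p,\ell,q$ *efficiency prices* for $\pi$ if, for all values of the indices,¹

$$c_{ki}+s_k(i)-\ell_i\le p_k,\qquad\text{with equality if } i=\pi(k),\tag{1}$$

$$q_{km,j}-q_{km,i}\le b_{ij},\qquad\text{with equality if } a_{km}>0,\ i=\pi(k),\ j=\pi(m).\tag{2}$$

The main conclusion of that paper is that such prices do not exist in general. It is reached for constant gross revenues by way of a linear program with divisible plants. Section 3 proves it in a few lines, for all revenues independent of location and every nonzero pattern of flows between plants, by showing that some plant would prefer the location of lowest rent. Section 4 compares this with earlier proofs. Sections 5 and 6 treat revenues that vary with location, for which prices may or may not exist.

> ¹ These are conditions (5) and (6) of [Beckmann and Koopmans]. Their dummy plants, which have no flows, may be counted among our plants or left out. Leaving them out only removes conditions on the prices.

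**2.** When there are no flows the problem is linear, and prices exist. This goes back to [Egerváry]. We include the standard longest-path proof (see, for instance, [Li and Lin, Section 4]) to show that the hypothesis on flows in Section 3 is needed. No novelty is claimed for it, and no later proof depends on it.

**Lemma 1.** If all $a_{km}=0$, every solution of Problem 1 has efficiency prices.

*Proof.* Add plants of zero revenue until $r=n$, and number the locations so that the solution is $\pi(k)=k$. Take $q=0$, and give the step $k\to i$ the gain $c_{ki}-c_{kk}$. No cycle has positive total gain, since moving the plants around it would improve $\pi$.

Let $\ell_i$ be the greatest gain of a path that ends at $i$ and repeats no index, the path with no steps being allowed. Append the step $k\to i$ to a best path ending at $k$. The result is a path ending at $i$, possibly followed by a cycle. Hence $\ell_k+c_{ki}-c_{kk}\le\ell_i$, which is (1) with $p_k=c_{kk}-\ell_k$.² ∎

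> ² The two lemmas of [Beckmann and Koopmans] follow. Let $c\ge0$, and transfer a constant from the $\ell_i$ to the $p_k$ so that $\min_i\ell_i=0$. Then $p\ge0$ by (1). Let $V=\sum_k c_{kk}$ and $\phi=\sum p_k+\sum\ell_i+\sum(c_{ki}-p_k-\ell_i)x_{ki}$. At these rents $\phi\le V$ for all $x\ge0$, while at $x=I$ we have $\phi=V$ for all rents. This is the saddle point. If $x\ge0$ has row and column sums at most 1, then $\sum c_{ki}x_{ki}\le\phi\le V$, so fractional assignments gain nothing.

**3.** We now admit flows between plants.

**Theorem 1.** Suppose that $c_{ki}$ does not depend on $i$, and that $a_{km}>0$ for some $k\ne m$. Then no assignment, optimal or not, has efficiency prices.

*Proof.* Suppose that $\pi$ has them, and let $h$ be a location of lowest rent. At $h$ each commodity is bought and sold at one price. At the assigned locations the buyer pays the seller's price plus the freight, by (2). Thus

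$$\sum_k s_k(h)=0,\qquad \sum_k s_k(\pi(k))=\sum_{k,m}a_{km}\big(q_{km,\pi(k)}-q_{km,\pi(m)}\big)=-T(\pi)<0 .$$

So some plant $k$ has $s_k(h)>s_k(\pi(k))$. At $h$ this plant has the same gross revenue, a larger balance and no higher rent, contrary to (1). ∎

**4.** The proof has a direct economic reading. Between them, the plants pay the whole freight bill where they stand, and they would pay none of it at the prices of any single location. Every location therefore offers some plant a better balance, by at least $T(\pi)/r$. Only a higher rent could keep that plant away, and the cheapest location does not charge one.

The argument of [Beckmann and Koopmans], developed further in [Koopmans and Beckmann], has three steps. It sets up a linear program in fractional plants and shipments, shows that an assignment with efficiency prices would solve that program, and exhibits a better fractional solution. None of these steps occurs above.

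The closest earlier proof, and the simplest I know, adds up incentives to move. The method is that of [Starrett], and is presented for two locations in [Fujita and Thisse, Chapter 2]. In the present model it runs as follows. One writes down the gain to each plant from moving to each other occupied location, adds these $r(r-1)$ gains, checks that the rents cancel, and finds that the commodity prices leave $rT(\pi)>0$.

The accounting of sales, purchases and freight in Section 3 belongs to that earlier argument. What this note adds is the choice of the cheapest location as the only destination, which I have not found in the literature. This choice removes both the summation over destinations and the cancellation of rents. No instances of (1) are added together, and rents enter through the single comparison $\ell_h\le\ell_{\pi(k)}$. The choice also tells us where a dissatisfied plant can go.

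Because the net incomes of different plants are never added, the same proof gives more. Let each plant rank locations by its own function $U_k(s_k(i),\ell_i)$, strictly increasing in the balance and non-increasing in the rent. Plants may, for example, use different amounts of land and pay for it on nonlinear schedules. They may also share locations. As long as $T(\pi)>0$ and the equalities in (2) hold, some plant strictly prefers $h$ to its own location.

**5.** Let the $c_{ki}$ now be arbitrary, and suppose that $\pi$ has efficiency prices. Write

$$\bar c_k=\frac1r\sum_m c_{k\pi(m)}$$

for the mean revenue of plant $k$ over the occupied locations. Rent must now be reckoned net of what a location contributes to revenue, so let $h$ be an occupied location that minimizes $r\ell_h-\sum_k c_{kh}$. Then

$$\sum_k\bar c_k-\sum_k\ell_{\pi(k)}\ \le\ \sum_k c_{kh}-r\ell_h\ \le\ \sum_k p_k\ =\ \sum_k c_{k\pi(k)}-T(\pi)-\sum_k\ell_{\pi(k)} .$$

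The first inequality compares a mean with a maximum. The second inequality and the equation follow from (1) and the two sums of Section 3, whose values do not involve $c$. We have proved

**Theorem 2.** For arbitrary gross revenues, an assignment $\pi$ can have efficiency prices only if

$$T(\pi)\le\sum_k\big(c_{k\pi(k)}-\bar c_k\big).\tag{3}$$

This is also the bound obtained by comparing $\pi$ with an equal mixture of all plants at the occupied locations, so nothing in that comparison has been lost.

If $c_{ki}=u_k+v_i$, the right side of (3) is zero, and Theorem 1 extends to such revenues. If each plant's revenue differs by at most $\Delta$ between any two locations, each term on the right is at most $(r-1)\Delta/r$. Efficiency prices then require

$$T(\pi)\le(r-1)\Delta.\tag{4}$$

**6.** Some restriction on revenues is unavoidable, as was pointed out in [Heffley]. The following example shows also that (3) and (4) can hold with equality for every $r\ge2$.

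Let $r=n\ge2$. Put $a_{km}=a>0$ for $k\ne m$, $a_{kk}=0$, and $b_{ij}=1$ for $i\ne j$. Let $c_{kk}=\Delta\ge0$ and $c_{ki}=0$ for $i\neq k$. Every assignment costs $n(n-1)a$, so by (4) none has efficiency prices if $\Delta<na$.

If $\Delta\ge na$, take $\pi(k)=k$, $\ell_i=0$, $q_{kk,i}=0$, and for $k\ne m$

$$q_{km,i}=\begin{cases}0& i=k,\\ 1& i=m,\\ \tfrac12&\text{otherwise.}\end{cases}$$

Then (2) holds, $s_k(k)=-(n-1)a$, and $s_k(i)=a$ for $i\ne k$. Hence (1) holds with $p_k=c_{kk}-(n-1)a$. Prices therefore exist exactly when $\Delta\ge na$, and at $\Delta=na$ both (3) and (4) are equations.

If $\Delta>na$, each $c_{ki}$ may be changed by less than $(\Delta-na)/2$. With $p_k$ given by the same formula, $p_k$ stays positive and (1) stays strict for $i\ne k$. So prices exist for an open set of revenue matrices.

It is remarked without proof in [Beckmann and Koopmans, Section 7] that mixtures of plants persist in the divisible problem unless $c$ is a permutation matrix. That remark is false on the open set just found. Let $x_{ki}\ge0$ be fractions of plants, with $\sum_i x_{ki}\le1$, and let $x_{km,ij}\ge0$ be shipments satisfying³

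$$\sum_j(x_{km,ij}-x_{km,ji})=a_{km}(x_{ki}-x_{mi}).$$

Multiplying by $q_{km,i}$, summing and using (2) gives $\sum x_{ki}s_k(i)\ge-\sum b_{ij}x_{km,ij}$. Net revenue is therefore at most

$$\sum_{k,i}x_{ki}\big(c_{ki}+s_k(i)\big)\le\sum_k p_k .$$

Equality here requires $x=I$, and the undivided assignment attains this value. Thus no mixture is optimal.

For plants that trade with one another, then, efficiency prices never exist when revenues are independent of location. For arbitrary revenues they can exist only if the plants' advantages at their assigned locations, as measured in (3), cover the whole cost of transportation.

> ³ The cited paper writes these balances as inequalities. Since flows here run both ways, adding them over $i$ for the two commodities $km$ and $mk$ forces equality.
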